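\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclarePairedDelimiter\norm{\|}{\|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\title{A Short Proof of Meta-Posterior Consistency\\ for Metastable Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adams and Mukherjee call a Bayesian procedure metaconsistent if its posterior concentrates near the truth during a long but finite window of time.
Their main theorem quantifies this for a diffusion observed in a metastable domain.
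We give a short proof of their inequality, in which H\"older's inequality bounds the expected posterior density at each parameter value and the bound is then integrated.
It needs no local asymptotic normality, tests or suprema of random fields, and it improves the algebraic error term to a stretched exponential.
The original statement requires a correction.
If the process can leave the domain and the constant may depend on the domain, the statement is true as printed, for a trivial reason.
With a constant independent of the domain, it is false without conditions of identifiability and prior mass.
We add these conditions, and show that they are necessary when the parameter set is compact and the prior is deterministic.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A metastable diffusion spends a long time in one region of its state space before moving on.
Until it leaves, it cannot be told apart from a rapidly mixing diffusion with the same drift in that region.
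One should therefore be able to learn the drift long before the full system reaches equilibrium, even if there is no equilibrium to reach.
Adams \& Mukherjee \cite{AM} named this phenomenon \emph{metaconsistency}.
Their main result on metastable diffusions, \cite[Theorem 4.2]{AM}, is inequality \eqref{eq:AM} below.
It contains their result on ergodic diffusions, \cite[Theorem 4.1]{AM}, as the case where the region is the whole space.

This paper contributes the following.
\begin{itemize}
\item A proof of \eqref{eq:AM} from two short lemmas, with a stronger error term and a constant that does not depend on the region (Theorem \ref{thm:main}). It allows unbounded parameter sets and random priors, and needs less smoothness than \cite{AM}. It adds conditions of identifiability and prior mass (Assumption \ref{ass:extra}).
\item A proof of \eqref{eq:AM} with no added conditions, whenever the process can leave the region (Proposition \ref{prop:literal}). The constant then depends on the region, and the inequality carries no information.
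\item A counterexample to the informative version of \eqref{eq:AM} under the hypotheses printed in \cite{AM}, and a converse to Theorem \ref{thm:main} (Propositions \ref{prop:counter} \& \ref{prop:necessary}).
\end{itemize}

Notation is set in Section \ref{sec:setup} and earlier work is reviewed in Section \ref{sec:literature}.
Section \ref{sec:main} contains the main theorem and its complete proof, which uses nothing from later sections.
Section \ref{sec:necessity} explains why the added conditions are needed.
Section \ref{sec:LAN} treats the abstract form of the result, \cite[Theorem 3.1]{AM}.
Appendix \ref{sec:spectral} concerns the role of the spectral gap.

\subsection{Setup and notation}
\label{sec:setup}
Let $\Theta\subset\R^p$ be a Borel set containing the true parameter $\theta_0$, and let $B_r(\theta)$ be the open ball in $\Theta$ of radius $r$ about $\theta$.
Fix $\sigma>0$ and a domain $O\subset\R^d$.
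The \emph{observed model} and the \emph{modified model} are
\[
dX_t=V_\theta(X_t)\,dt+\sigma\,dW_t,\qquad d\hat X_t=\hat V_\theta(\hat X_t)\,dt+\sigma\,dW_t,\qquad \hat V_\theta=V_\theta\ \text{ on }O,
\]
with drifts that are jointly measurable and locally Lipschitz in $x$.
Under $\pr$ we solve both equations at $\theta=\theta_0$, with the same Brownian motion and the same, possibly random, initial point in $O$.
The two solutions then coincide up to the exit time $\tau=\inf\{t>0:X_t\in\partial O\}$.
Nothing is assumed about $X$ after $\tau$.
We write $\pr_x$ and $\E_x$ when $\hat X_0=x$.

As in \cite{AM}, the prior is a probability measure $\pi_0(d\theta)=\rho_0(\theta)\,\bar\pi(d\theta)$, where $\bar\pi$ is deterministic and $\rho_0$ may be random.
We take $\bar\pi$ to be a probability measure, and allow $\rho_0$ to depend on the path.
The posterior is given by Girsanov's formula,
\[
\pi_t(d\theta)\,\propto\,\exp\left(\frac1\sigma\int_0^t(V_\theta-V_{\theta_0})(X_s)\cdot dW_s-\frac1{2\sigma^2}\int_0^t\norm{(V_\theta-V_{\theta_0})(X_s)}^2\,ds\right)\pi_0(d\theta).
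\]
Stochastic integrals are taken jointly measurable in $(\omega,\theta)$.
For a bounded vector field $b$, we suppress $t$ and write
\[
Q(b)\coloneqq\int_0^t\norm{b(\hat X_s)}^2\,ds,\qquad \cE(b)\coloneqq\exp\left(\int_0^tb(\hat X_s)\cdot dW_s-\frac12Q(b)\right).
\]
Being a stochastic exponential, $\cE(b)$ satisfies $\E[\cE(b)]\le1$.
For the modified model with prior $\bar\pi$, put
\[
b_\theta\coloneqq\frac{\hat V_\theta-\hat V_{\theta_0}}\sigma,\qquad L_\theta\coloneqq\cE(b_\theta),\qquad Z\coloneqq\int_\Theta L_\theta\,\bar\pi(d\theta),\qquad\bar\pi_t(d\theta)\coloneqq\frac{L_\theta}Z\,\bar\pi(d\theta).
\]

\subsection{Literature and context}
\label{sec:literature}
The problem, and the idea of passing to a modified model up to time $\tau$, are due to \cite{AM}.
The argument there seeks a quantitative form of local asymptotic normality (LAN), with separate estimates for the score and the remainder.
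We know of no later treatment of their theorem.

For the modified model, several established methods give posterior contraction.
The method of Ibragimov \& Has'minskii \cite{IH}, developed for diffusions by Kutoyants \cite{Kut} and Yoshida \cite{Y11}, controls the likelihood as a random field.
Its simplified form \cite{Y21} still asks for moments of suprema over a bounded parameter set, usually obtained by Sobolev embedding.
The method of Schwartz \cite{Sch} and Le Cam \cite{LC} combines tests, entropy and prior mass.
See \cite{GGV}, Birg\'e \cite{Bir} for finite sample bounds, and van der Meulen, van der Vaart \& van Zanten \cite{MVZ} for Brownian semimartingales.
Conditions of identifiability and prior mass are standard throughout this literature.
Tests can be avoided by tempering the likelihood \cite{BPY}, but that changes the posterior.

Closest to our argument is the method of Walker \cite{Wal}, extended in \cite{WLP} and, to dependent data, by Xing \cite{Xing}.
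It estimates the integrated likelihood of each cell of a partition and sums the square roots of the prior masses.
We borrow this sum in \eqref{eq:cubes}.
We also borrow the use of Jensen's inequality on a small ball to bound the normalizing constant \cite{GGV,SW}, and the reduction of a fractional moment of $L_\theta$ to a Laplace transform of $Q(b_\theta)$, as in \cite{Kut}.
The blocking argument in Lemma \ref{lem:blocks} is standard.
The step we have not seen elsewhere is Lemma \ref{lem:holder}, which applies the Jensen bound around the \emph{alternative} $\theta$ as well as around $\theta_0$.
This lets us treat one parameter value at a time.

\section{Metaconsistency for diffusions}
\label{sec:main}
\subsection{Statement of main result}
From \cite[Assumptions 4.1--4.3]{AM} we retain the following conditions on the modified model.

\begin{ass}
\label{ass:model}
\begin{enumerate}[(i)]
\item $\hat X$ does not explode and is uniformly ergodic. That is, it has an invariant probability measure $\hat\mu$, and there are $k,\hat\gamma>0$ with $|\pr_x[\hat X_s\in A]-\hat\mu(A)|\le ke^{-\hat\gamma s}$ for all $x$, $s$ and Borel sets $A$.
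\item For some $K\ge1$, $\norm{b_\theta(x)-b_{\theta'}(x)}\le K\norm{\theta-\theta'}$ for all $x,\theta,\theta'$.
\item The derivative $\partial_\theta\hat V_{\theta_0}(x)$ exists and is bounded in $x$, and $\hat s_1\coloneqq\min_{\norm v=1}\norm{\hat\mu(\partial_\theta\hat V_{\theta_0})v}>0$.
\end{enumerate}
\end{ass}

Apart from a moment condition on the prior, the next assumption is absent from \cite[Theorem 4.2]{AM}.

\begin{ass}
\label{ass:extra}
\begin{enumerate}[(i)]
\item For every $r>0$, $\inf_{\theta\notin B_r(\theta_0)}\hat\mu(\norm{b_\theta}^2\wedge1)>0$.
\item For every $\eta>0$, $-\log\bar\pi(B_r(\theta_0))=O(r^{-\eta})$ as $r\to0$.
\item $\bar\pi$ has a finite moment of order $p+1$. There is a random variable $R\ge1$, with $\E[R^\beta]<\infty$ for some $\beta\in(0,2]$, such that $\rho_0\le R$ on $\Theta$ and $\rho_0\ge1/R$ on a fixed neighbourhood of $\theta_0$.
\end{enumerate}
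\end{ass}

For a deterministic prior, take $\bar\pi=\pi_0$ and $R=1$.
Then (iii) follows from the finite moments assumed in \cite{AM}, and (ii) holds for Gaussian priors, for instance.
For drifts affine in $\theta$, such as the double wells of \cite{AM}, (i) follows from Assumption \ref{ass:model}.

Fix $\delta>0$ and $\alpha\in(0,1)$.
Following \cite{AM}, let $\hat\epsilon_t\coloneqq\delta\hat s_1^{-\alpha}t^{-\alpha/2}$, $\hat F_t\coloneqq B_{\hat\epsilon_t}(\theta_0)$, and
\[
\hat H(t)\coloneqq\hat C\left(g(t)^{1/2}+g(t)+\frac1{\hat s_1^2t}+\frac1{\hat s_1^3t^{3/2}}+\E\big[\pi_0(\hat U_t^c)\big]\right),\qquad g(t)\coloneqq\frac{1-e^{-\hat\gamma t}}{\hat\gamma t}.
\]
Here $\hat U_t$ is a fixed ellipsoid about the origin dilated by $t^{(1-\alpha)/2}$, so $\hat H(t)\to0$.
Its shape plays no role below.

\begin{thm}
\label{thm:main}
Under Assumptions \ref{ass:model} \& \ref{ass:extra}, there are $C,c>0$ such that
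\begin{equation}
\label{eq:exp}
\E\big[\pi_t(\hat F_t^c)\,1_{\{t\le\tau\}}\big]\,\le\,Ce^{-ct^{1-\alpha}}\qquad\text{for all }t>0.
\end{equation}
Consequently, there is $\hat C>0$ such that
\begin{equation}
\label{eq:AM}
\pr\big[\pi_t(\hat F_t)<1-\hat H(t)^{1/2}\big]\,\le\,\hat H(t)^{1/2}+\pr[t>\tau]\qquad\text{for all }t>0.
\end{equation}
The constants depend only on $\alpha$, $\delta$, the prior and the modified model.
They do not depend on $O$ or on the values of $V_\theta$ outside $O$.
\end{thm}

\begin{rmk}
The error $\hat H(t)^{1/2}$ decays no faster than $t^{-1/4}$.
By \eqref{eq:exp} and Markov's inequality, it can be replaced on both sides of \eqref{eq:AM} by $C^{1/2}e^{-ct^{1-\alpha}/2}$.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:main}}
The first lemma bounds the expected posterior density at a point.

\begin{lemma}
\label{lem:holder}
For all $\theta\in\Theta$ and $r,t>0$,
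\[
\E\left[\frac{L_\theta}Z\right]\,\le\,\frac{e^{3K^2r^2t/2}}{\sqrt{\bar\pi(B_r(\theta))\,\bar\pi(B_r(\theta_0))}}\;\E\big[e^{-3Q(b_\theta)/16}\big]^{1/6}.
\]
\end{lemma}
\begin{proof}
Expanding the squares shows that, for every real $a$,
\begin{equation}
\label{eq:identity}
\cE(b)^a\,\cE(b')^{1-a}=\cE\big(ab+(1-a)b'\big)\,e^{a(a-1)Q(b-b')/2}.
\end{equation}
Let $B=B_r(\theta)$, which we may suppose has positive mass.
Taking $a=3$ gives $\E[L_\theta^3L_{\theta'}^{-2}]\le e^{3K^2r^2t}$ for $\theta'\in B$.
Since $Z\ge\int_BL_{\theta'}\,\bar\pi(d\theta')$, Jensen's inequality gives $Z^{-2}\le\bar\pi(B)^{-3}\int_BL_{\theta'}^{-2}\,\bar\pi(d\theta')$.
Hence
\begin{equation}
\label{eq:jensen}
\E\big[L_\theta^3Z^{-2}\big]\,\le\,e^{3K^2r^2t}\,\bar\pi(B_r(\theta))^{-2}.
\end{equation}
Next, \eqref{eq:identity} with $a=3/4$ and $b'=0$ reads $L_\theta^{3/4}=\cE(\frac34b_\theta)\,e^{-3Q(b_\theta)/32}$.
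As $L_{\theta_0}=1$, it follows that
\begin{equation}
\label{eq:factor}
\frac{L_\theta}Z=\big(L_\theta^3Z^{-2}\big)^{1/4}\,\big(L_{\theta_0}^3Z^{-2}\big)^{1/4}\,\cE\big(\tfrac34b_\theta\big)^{1/3}\,\big(e^{-3Q(b_\theta)/16}\big)^{1/6}.
\end{equation}
The four exponents add up to one.
Apply H\"older's inequality, use \eqref{eq:jensen} at $\theta$ and at $\theta_0$, and recall that $\E[\cE(\frac34b_\theta)]\le1$.
\end{proof}

The second lemma shows that the remaining expectation decays exponentially.
Write $\ell_\theta\coloneqq\norm{\theta-\theta_0}\wedge1$.

\begin{lemma}
\label{lem:blocks}
There is $\kappa\in(0,1]$ such that, for all $\theta\ne\theta_0$ and $t>0$,
\[
\E\big[e^{-3Q(b_\theta)/16}\big]^{1/6}\,\le\,e^{1/24}\,e^{-t\Lambda(\ell_\theta)},\qquad\text{where}\quad\Lambda(\ell)\coloneqq\frac\kappa{128}\min\left\{K^2\ell^2,\frac{\kappa\hat\gamma}k\right\}.
\]
\end{lemma}
\begin{proof}
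Let $f_\theta\coloneqq\min\{\norm{b_\theta}^2/(K\ell_\theta)^2,1\}$.
For $\theta$ near $\theta_0$ the minimum equals its first term, so Jensen's inequality and dominated convergence give
\[
\liminf_{\theta\to\theta_0}\hat\mu(f_\theta)\,\ge\,\liminf_{\theta\to\theta_0}\frac{\norm{\hat\mu(b_\theta)}^2}{K^2\ell_\theta^2}\,\ge\,\frac{\hat s_1^2}{\sigma^2K^2}\,>\,0.
\]
Away from $\theta_0$, use $f_\theta\ge K^{-2}(\norm{b_\theta}^2\wedge1)$ and Assumption \ref{ass:extra}(i).
Thus $\kappa\coloneqq\inf_{\theta\ne\theta_0}\hat\mu(f_\theta)>0$.

Put $T=2k/(\kappa\hat\gamma)$, $\lambda=\frac3{16}\min\{K^2\ell_\theta^2,\kappa\hat\gamma/k\}$ and $A=\lambda\int_0^Tf_\theta(\hat X_s)\,ds$.
By uniform ergodicity, $\E_x[A]\ge\lambda(\kappa T-k/\hat\gamma)=\kappa\lambda T/2$ for every $x$.
Since $0\le A\le\lambda T\le1$, we have $e^{-A}\le1-A/2$, and so $\E_x[e^{-A}]\le e^{-\kappa\lambda T/4}$.
The Markov property at the multiples of $T$ now gives
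\[
\E\big[e^{-3Q(b_\theta)/16}\big]\,\le\,\E\Big[e^{-\lambda\int_0^tf_\theta(\hat X_s)\,ds}\Big]\,\le\,e^{-\lfloor t/T\rfloor\kappa\lambda T/4}\,\le\,e^{1/4}e^{-\kappa\lambda t/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By enlarging $C$, it suffices to prove \eqref{eq:exp} for large $t$.
Take $r=1/(K\sqrt t)$, and let $t$ be so large that $r,\hat\epsilon_t\le1$ and $\rho_0\ge1/R$ on $\hat F_t$.
Combining the two lemmas and integrating over $\theta\notin\hat F_t$ gives
\begin{equation}
\label{eq:explicit}
\E\big[\bar\pi_t(\hat F_t^c)\big]\,\le\,\frac{5\,e^{-t\Lambda(\hat\epsilon_t)}}{\sqrt{\bar\pi(B_r(\theta_0))}}\int_\Theta\frac{\bar\pi(d\theta)}{\sqrt{\bar\pi(B_r(\theta))}}.
\end{equation}
Partition $\R^p$ into half-open cubes $D$ of diameter $r$, and let $w_D=\inf_{y\in D}(1+\norm y)^{p+1}$.
If $\theta\in D$, then $\bar\pi(B_r(\theta))\ge\bar\pi(D)$.
By the Cauchy--Schwarz inequality and the moment condition, the integral in \eqref{eq:explicit} is therefore at most
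\begin{equation}
\label{eq:cubes}
\sum_D\sqrt{\bar\pi(D)}\,\le\,\Big(\sum_Dw_D\,\bar\pi(D)\Big)^{1/2}\Big(\sum_Dw_D^{-1}\Big)^{1/2}=\,O(r^{-p/2}).
\end{equation}
Assumption \ref{ass:extra}(ii) with $\eta=1-\alpha$ gives $-\log\bar\pi(B_r(\theta_0))=o(t^{1-\alpha})$.
On the other hand, $t\Lambda(\hat\epsilon_t)$ is a positive multiple of $t^{1-\alpha}$ for large $t$.
So $Y\coloneqq\bar\pi_t(\hat F_t^c)$ satisfies $\E[Y]\le e^{-c't^{1-\alpha}}$ for some $c'>0$ and all large $t$.

On $\{t\le\tau\}$ the two likelihoods have the same integrands.
They therefore agree almost surely for each $\theta$, and by Fubini's theorem $\pi_t\propto\rho_0\bar\pi_t$ on this event.
If $\rho_0=1$, this proves \eqref{eq:exp}.
In general, on the same event,
\[
\pi_t(\hat F_t^c)\,\le\,\frac{RY}{RY+(1-Y)/R}\,\le\,\min\{1,R^2Y\}\,\le\,R^{\beta/2}Y^{\beta/4}.
\]
The right side has expectation at most $\E[R^\beta]^{1/2}\,\E[Y]^{\beta/4}$, which proves \eqref{eq:exp}.

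Finally, choose $\hat C$ so that $Ce^{-ct^{1-\alpha}}\le\hat C/(\hat s_1^2t)\le\hat H(t)$ for all $t>0$.
Markov's inequality gives $\pr[\pi_t(\hat F_t^c)>\hat H(t)^{1/2},\,t\le\tau]\le\hat H(t)^{1/2}$, and \eqref{eq:AM} follows.
\end{proof}

\section{Necessity of the added conditions}
\label{sec:necessity}
\subsection{Statement of main results}
The statement of \cite[Theorem 4.2]{AM} does not say what $\hat C$ may depend on.
If it may depend on $O$, the metastable case needs no added conditions.

\begin{prop}
\label{prop:literal}
Let Assumption \ref{ass:model} hold, and suppose that $\pr[\tau<\infty]>0$.
Then $\E[\tau]<\infty$, and \eqref{eq:AM} holds for every prior with $\hat C=\hat s_1^2\,\E[\tau]$.
\end{prop}

With this constant the right side of \eqref{eq:AM} is never below one.
The intended constant, as the proof in \cite{AM} and \cite[Remark 4.3]{AM} make clear, is determined by the prior and the modified model, as in Theorem \ref{thm:main}.
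We show that such a constant need not exist.

In doing so we read the bound $\E\norm{X_t}\le Kt$ of \cite[Assumption 4.2]{AM} as applying for $t\ge1$, and the $C^3$ bound as applying to $V_\theta-V_{\theta_0}$.
Otherwise no uniformly ergodic diffusion would satisfy them.

\begin{prop}
\label{prop:counter}
Let $d=p=1$, $\Theta=\R$, $\theta_0=1$, $X_0=0$, $\pi_0=\mathcal N(0,1)$ and
\[
V_\theta(x)=\hat V_\theta(x)=-x^3+(2+\cos x)\cos\theta.
\]
The hypotheses of \cite[Theorems 4.1 \& 4.2]{AM} hold.
However, for every $\hat C$, inequality \eqref{eq:AM} fails for $O=\R$, and for $O=(-n,n)$ when $n$ is large.
\end{prop}

If \eqref{eq:AM} holds with $O=\R^d$ and a deterministic prior $\bar\pi$, then $\bar\pi_t(\hat F_t)\to1$ in probability.
This convergence already forces the added conditions.

\begin{prop}
\label{prop:necessary}
Let Assumption \ref{ass:model} hold.
\begin{enumerate}[(a)]
\item If $\bar\pi_t(\hat F_t)\to1$ in probability for every $\alpha\in(0,1)$, then Assumption \ref{ass:extra}(ii) holds.
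\item If $\Theta$ is compact and, for a common initial law, $\bar\pi_t$ is consistent at every point of $\Theta$, then Assumption \ref{ass:extra}(i) holds.
\end{enumerate}
\end{prop}

Thus, for compact $\Theta$, a deterministic prior and a common initial law, the conclusion of Theorem \ref{thm:main} holds for all $\theta_0$, $\alpha$ and $O$ if and only if Assumption \ref{ass:extra} holds at all $\theta_0$.
Part (a) also yields an identifiable counterexample whose prior has full support.
Restrict the model of Proposition \ref{prop:counter} to $\Theta=[\frac12,2]$, and take a prior density proportional to $e^{-1/|\theta-1|}$.

\subsection{Proofs of Propositions \ref{prop:literal}--\ref{prop:necessary}}
We use the standard consequence of Girsanov's theorem that the law of $\hat X_s$ is equivalent to Lebesgue measure for $s>0$.
The same is then true of $\hat\mu$.

\begin{proof}[Proof of Proposition \ref{prop:literal}]
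Choose $s,S>0$ with $\pr[s<\tau\le s+S]>0$, and let $u(x)$ be the $\pr_x$-probability that $\hat X$ visits $O^c$ by time $S$.
Then $\E[u(\hat X_s)]>0$, so $\hat\mu(u)>0$.
Choose $T$ with $ke^{-\hat\gamma T}\le\hat\mu(u)/2$.
From any starting point, $\hat X$ visits $O^c$ by time $T+S$ with probability at least $\hat\mu(u)/2$.
Hence $\E[\tau]<\infty$.
With the stated constant, $\hat H(t)\ge\E[\tau]/t\ge\pr[t\le\tau]$, and so $\hat H(t)^{1/2}+\pr[t>\tau]\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The function $V_\theta-V_{\theta_0}$ is bounded together with all its $\theta$-derivatives.
Moreover, $\partial_\theta V_{\theta_0}=-(2+\cos x)\sin1$ is not constant, and $\hat s_1\ge\sin1$.
For every $\theta$, It\^o's formula shows that $m(s)=\E_x[\hat X_s^2]$ satisfies $m'\le C-m^2$.
So $m(s)$ is bounded uniformly in $x$ and $s\ge1$.
As the transition density at time one is bounded below on compact sets, Doeblin's condition holds at time two.
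This gives uniform ergodicity \cite[Theorem 16.0.2]{MT}.

The likelihood and the prior are even in $\theta$, so $\pi_t((0,\infty))=1/2$.
Fix $t$ with $\hat\epsilon_t<1$ and $\hat H(t)<1/4$.
The left side of \eqref{eq:AM} is then one, and the right side is less than $1/2+\pr[t>\tau]$.
The last probability vanishes for $O=\R$, and tends to zero as $n\to\infty$ for $O=(-n,n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
(a) Write $B_\epsilon=B_\epsilon(\theta_0)$.
The hypothesis implies that all these balls have positive mass.
By the Cauchy--Schwarz inequality and \eqref{eq:jensen} at $\theta_0$ with $r=2\epsilon$,
\[
\E\big[\bar\pi_t(B_\epsilon)^{1/2}\big]^2\,\le\,\E\Big[\int_{B_\epsilon}L_\theta\,\bar\pi(d\theta)\Big]\,\E\big[Z^{-2}\big]^{1/2}\,\le\,e^{6K^2\epsilon^2t}\,\frac{\bar\pi(B_\epsilon)}{\bar\pi(B_{2\epsilon})}.
\]
For $\epsilon=\hat\epsilon_t$ the left side tends to one, and $\epsilon^2t$ is a multiple of $\epsilon^{-\eta}$, where $\eta=2/\alpha-2$.
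Thus $\log\bar\pi(B_{2\epsilon})-\log\bar\pi(B_\epsilon)=O(\epsilon^{-\eta})$.
Summing over dyadic radii gives $-\log\bar\pi(B_r)=O(r^{-\eta})$, and every $\eta>0$ arises from some $\alpha$.

(b) The map $\theta\mapsto\hat\mu(\norm{b_\theta}^2\wedge1)$ is continuous.
If Assumption \ref{ass:extra}(i) fails, compactness gives a zero $\theta\ne\theta_0$.
Then $\hat V_\theta=\hat V_{\theta_0}$, so the posterior has the same law under both parameters and cannot be consistent at both.
\end{proof}

\section{Metaconsistency from LAN conditions}
\label{sec:LAN}
Our proof bypasses the abstract result \cite[Theorem 3.1]{AM}, but that result can also be shortened.
It concerns a model which agrees on $\{t<\tau\}$ with a second model, whose likelihood ratios are
$\hat L_t(\theta_0+\hat\phi_tu)=\exp(\hat\Delta_t\cdot u-\norm u^2+\hat r_t)$.
The measure
\[
\hat m_t(du)\coloneqq e^{-\norm{\hat\Delta_t}^2/4}\,\hat L_t(\theta_0+\hat\phi_tu)\,\pi_0(du)
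\]
is assumed to have total mass at least $\underline m>0$, and the target set is $\hat F_t=\theta_0+\hat\phi_t\hat U_t$.

The proof in \cite{AM} identifies the posterior mass $\hat\pi_t(\hat F_t)$ in the second model with $\hat m_t(\hat U_t)/\hat m_t(\R^p)$.
This is correct if $\pi_0$ is the prior of the local parameter $u$.
It is not correct in general if $\pi_0$ is the prior of $\theta$, and this is why no condition like Assumption \ref{ass:extra} appears there.
Under the first convention, the LAN error terms can be dropped altogether.

\begin{prop}
\label{prop:LAN}
In this setting, let $\pi_0$ be a prior for $u$ that is deterministic, or independent of the observations and of $\tau$.
Then, for every $H>0$ with $H\ge\underline m^{-1}\E[\pi_0(\hat U_t^c)]$,
\[
\pr\big[\pi_t(\hat F_t)<1-H^{1/2}\big]\,\le\,H^{1/2}+\pr[t\ge\tau].
\]
\end{prop}
\begin{proof}
Likelihood ratios have mean at most one.
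So, with $\hat\E$ denoting expectation in the second model,
$\hat\E[\hat\pi_t(\hat F_t^c)]\le\underline m^{-1}\hat\E[\hat m_t(\hat U_t^c)]\le\underline m^{-1}\E[\pi_0(\hat U_t^c)]\le H$.
On $\{t<\tau\}$ the two models have the same laws, hence the same likelihood ratios and posteriors.
Apply Markov's inequality.
\end{proof}

The error function of \cite[Theorem 3.1]{AM} is an admissible $H$, and $\pr[t\ge\tau]=\pr[t>\tau]$ unless $\tau$ has an atom at $t$.
We make no claim about that theorem under other readings of $\pi_0$.

\section{Discussion}
The proof of Theorem \ref{thm:main} rests on two facts about the process.
Stochastic exponentials have mean at most one, and every block of time of a fixed length separates $\theta$ from $\theta_0$ by a definite amount.
The factorization \eqref{eq:factor} turns these into a bound on the posterior, with no expansion of the likelihood and no limit theorem.
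The exponent $\Lambda$ shows the two effects emphasized in \cite{AM}, being the minimum of an information term and a mixing term.

The method has limits.
It does not reach the radius $t^{-1/2}$, which lies outside the range $\alpha<1$ of the theorem.
We have shown that identifiability is necessary only for compact $\Theta$, and we do not claim that the condition on $\rho_0$ is sharp.
Finally, our constants depend on a lower bound for $\hat\gamma$.
This is harmless for a modified model designed to mix quickly, and Proposition \ref{prop:gapfree} removes the dependence when $\Theta$ is bounded and convex.

\appendix
\section{Some notes on the spectral gap}
\label{sec:spectral}
The rate of mixing enters only in the second half of Lemma \ref{lem:blocks}, so it is easy to vary.
We keep the notation $f_\theta$ and $\kappa$ from that lemma.
The first variant lets $k$ depend on the starting point and separates $\hat\gamma$ from the constants.

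\begin{prop}
\label{prop:gapfree}
In Theorem \ref{thm:main}, allow $k=k(x)$ with $\bar k\coloneqq\sup_s\E[k(\hat X_s)]<\infty$.
Suppose that $\Theta$ is bounded and convex, and that the first two $\theta$-derivatives of $b_\theta(x)$ are bounded by $M$.
Then
\[
\E\big[\pi_t(\hat F_t^c)\,1_{\{t\le\tau\}}\big]\,\le\,C\big(e^{-ct^{1-\alpha}}+g(t)\big),
\]
and \eqref{eq:AM} holds.
The constants depend on the modified dynamics only through $K,M,\kappa,\bar k$ and $\hat s_1$.
\end{prop}
\begin{proof}
Write $\theta=\theta_0+av$ with $a>0$ and $\norm v=1$.
Then $b_\theta/\ell_\theta=(a\vee1)\int_0^1\partial_\theta b_{\theta_0+sav}\,v\,ds$ is Lipschitz in $(a,v)$, uniformly in $x$.
So there are $\theta_1,\ldots,\theta_N$ such that every $f_\theta$ is uniformly within $\kappa/4$ of some $f_{\theta_i}$.
For $\bar f=f_{\theta_i}-\hat\mu(f_{\theta_i})$, the Markov property gives $|\E[\bar f(\hat X_s)\bar f(\hat X_{s+u})]|\le\bar ke^{-\hat\gamma u}$.
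The average of $\bar f(\hat X_s)$ over $[0,t]$ therefore has second moment at most $2\bar kg(t)$.

Let $G$ be the event that $\int_0^tf_{\theta_i}(\hat X_s)\,ds\ge\kappa t/2$ for all $i$.
Chebyshev's inequality gives $\pr[G^c]\le8N\bar kg(t)/\kappa^2$.
On $G$ we have $Q(b_\theta)\ge\kappa K^2\ell_\theta^2t/4$ for all $\theta$, so the last factor in \eqref{eq:factor} is at most $e^{-\kappa K^2\ell_\theta^2t/128}$.
Use this in place of Lemma \ref{lem:blocks} to bound $\E[\pi_t(\hat F_t^c)1_{G\cap\{t\le\tau\}}]$ as before, and add $\pr[G^c]$.
\end{proof}

The second variant covers the form of ergodicity used for gradient systems in \cite[Appendix A]{AM}.
The Feynman--Kac argument is standard; see Wu \cite{Wu}.

\begin{prop}
Replace Assumption \ref{ass:model}(i) by the following: $\hat X$ does not explode, it is reversible with respect to $\hat\mu$, its generator $\mathcal L$ has spectral gap $\hat\gamma$ in $L^2(\hat\mu)$, and $\hat X_0$ has law $h\hat\mu$ with $h\in L^2(\hat\mu)$.
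Then Theorem \ref{thm:main} holds, with constants that also depend on $\norm h_2$.
\end{prop}
\begin{proof}
Let $0<\lambda\le\hat\gamma/2$.
For $v$ in the domain of $\mathcal L$, write $v=m+v_0$ with $m=\hat\mu(v)$.
Since $v^2\ge m^2/2-v_0^2$,
\[
\langle v,(\lambda f_\theta-\mathcal L)v\rangle\,\ge\,(\hat\gamma-\lambda)\norm{v_0}_2^2+\tfrac12\kappa\lambda m^2\,\ge\,\tfrac12\kappa\lambda\norm v_2^2.
\]
By the Feynman--Kac formula and the spectral theorem,
\[
\E\Big[e^{-\lambda\int_0^tf_\theta(\hat X_s)\,ds}\Big]=\big\langle h,e^{t(\mathcal L-\lambda f_\theta)}1\big\rangle\,\le\,\norm h_2\,e^{-\kappa\lambda t/2}.
\]
So Lemma \ref{lem:blocks} holds with $k=1$ and with $\norm h_2^{1/6}$ in place of $e^{1/24}$.
The rest of the proof is unchanged.
\end{proof}

\end{document}
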